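# How Many Domains Is a Targeted Augmentation Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted augmentations randomize spurious domain-dependent features and keep robust ones, but their designer must know which features are which. We determine how many training domains it takes to replace this knowledge. We assume infinite data per domain, bounded labels, squared loss, and independent robust and spurious domain attributes. The features may be mixed by any unknown injective map.

Let $M$ bound the second moment of the robust likelihood ratio across domains, and let $V$ bound the variance of the spurious log-likelihood. A hand-designed augmentation reaches excess out-of-domain (OOD) risk $\varepsilon$ with $4M/\varepsilon$ domains. Without it, the minimax number of domains for small $\varepsilon$ is $(M/\varepsilon)^{\Theta(\sqrt V)}$. If $M$ also bounds a fixed negative moment, the number falls to $(M/\varepsilon)^{\Theta(\log(2+V))}$, which is polynomial in $V$ for fixed $M$ and $\varepsilon$. With a fixed number of latent habitats and fixed accuracy, it is linear in $V$. By comparison, in a Gaussian setting, unrestricted training on the pooled data needs a number of domains exponential in the spurious dimension.

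## 1 Introduction

A model trained on a few camera traps or hospitals must work at sites it has never seen. Some of what changes between sites is useful: a background reveals the habitat, and hence the likely species. Much of it, such as the position of each tree, only identifies the site. Gao et al. (2023) call these *robust* and *spurious* domain-dependent features. They show, in a linear Gaussian model and on three datasets, that *targeted augmentations*, which randomize only the spurious features, improve OOD performance.

Their augmentations are designed by hand, and they close by asking whether such augmentations can be learned from the training domains. Their linear analysis suggests that doing without one costs about one domain per spurious feature. That analysis does not cover flexible models, or features that are entangled in the input.

We study the question without restricting the mixing function or the predictor. The learner knows that a split into robust and spurious features exists, but it is told nothing about the split. This alone turns out to be valuable. In the logits of a domain classifier, the spurious features act as additive noise that is independent of the labels. We cancel this noise at low frequencies and recover the optimal prediction by analytic continuation. The spurious features themselves are never identified.

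We also prove a lower bound that matches up to an absolute constant in the exponent. It holds for every learner, including any that first learns an augmentation. The table summarizes the results, all with infinite data per domain. The parameters are defined in Section 2.

| Learner | Setting | Training domains |
|---|---|---|
| Hand-designed augmentation | second moment $\le M$ | at most $\lceil4M/\varepsilon\rceil$ |
| Unaugmented, unrestricted model | Gaussian, nonzero Bayes risk | $e^{\Omega(p_{\rm spu})}$ |
| Best learner, split unknown | second moment $\le M$ | $(M/\varepsilon)^{\Theta(\sqrt V)}$ |
| Best learner, split unknown | also a fixed negative moment $\le M$ | $(M/\varepsilon)^{\Theta(\log(2+V))}$ |
| Best learner, split unknown | $K\ge2$ habitats; $K$ and small $\varepsilon$ fixed | $\Theta(V)$ |

## 2 Problem setting

**Feature decomposition.** We group the features of Gao et al. into content $c=(x_{\rm obj},x_{\rm noise},x_{\rm d:robust})$ and spurious features $s=x_{\rm d:spu}$. The input is $x=f(c,s)$ for an unknown bimeasurable injection $f$.

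A domain is a pair $(a,b)$ of **independent** robust and spurious attributes. In that domain, the law of $(c,y)$ depends only on $a$, with $y\in[0,1]$, content density $p_a(c)$, and regression function $\eta_a(c)$. Given $(c,y)$, the spurious features have a positive density $q_b(s\mid c)$.

**Domain generalization.** Let $P$ be the law of $(x,y)$ in a random domain. With $\ell_a(c)=p_a(c)/\mathbb E_{a'}p_{a'}(c)$, the predictor of least OOD squared error is

$$\eta^*(x)=\mathbb E_a[\ell_a(c)\,\eta_a(c)].$$

It uses the robust features and ignores $s$. The excess OOD risk of a predictor $h$ is $\mathcal E(h)=\mathbb E_P(h(x)-\eta^*(x))^2$.

The learner receives the distributions of $(x,y)$ in $D$ i.i.d. domains $(a_d,b_d)$. This is the infinite-data regime analyzed by Gao et al. At an input $x$, the learner can therefore evaluate each domain's regression function $\eta_d=\eta_{a_d}(c)$. It can also evaluate the output of the ideal domain classifier,

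$$w_d\ \propto\ \ell_{a_d}(c)\,q_{b_d}(s\mid c).$$

If $x$ has zero density in every training domain, we set all $w_d=0$. Our bounds allow any prediction in $[0,1]$ at such an input.

**Size of the shift.** Fix $M\ge4$, $V\ge1$ and $\alpha\in[0,1]$. Let $\mathcal P(M,V,\alpha)$ be the class of populations in which almost every input satisfies

$$\mathbb E_a\ell_a^2\le M,\qquad \mathbb E_a[\ell_a^{-\alpha};\ \ell_a>0]\le M,\tag{1}$$

$$\operatorname{Var}_b\log q_b(s\mid c)\le V.\tag{2}$$

The second condition in (1) is vacuous when $\alpha=0$. For every $\alpha$, it allows a content value to be absent from some domains. The variance in (2) adds over independent coordinates, so $V$ plays the role of the spurious dimension.

Let $D^*(\varepsilon)$ be the least $D$ for which some learner, given $(M,V,\alpha)$, has expected excess risk at most $\varepsilon$ throughout this class.

## 3 Data augmentation

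**Augmentation types.** A targeted augmentation maps $f(c,s)$ to $f(c,s')$, where $s'$ is drawn from $\mathbb E_bq_b(\cdot\mid c)$. Minimizing the pooled training loss over all predictors, without and with this augmentation, gives

$$h^{\rm unaug}=\frac{\sum_dw_d\eta_d}{\sum_dw_d},\qquad h^{\rm tgt}=\frac{\sum_d\ell_{a_d}\eta_d}{\sum_d\ell_{a_d}}.$$

The augmentation thus deletes the factor $q_{b_d}$ from the weights. Its guarantee is the standard one for self-normalized importance sampling (Agapiou et al., 2017).

**Proposition 1 (Hand-designed augmentation).** *Under (1), $\mathbb E\,\mathcal E(h^{\rm tgt})\le4M/D$.*

**Training without the augmentation.** Let $\mathcal N$ be the set of laws $\nu$ of $(\ell,\eta)\in[0,\infty)\times[0,1]$ that satisfy $\mathbb E\ell=1$ and the bounds in (1). With the convention $0^z=0$ for all $z$, define

$$F_\nu(z)=\mathbb E_\nu[\eta\,\ell^z],\qquad G_\nu(z)=\mathbb E_\nu[\ell^z].$$

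Put $r=V^{-1/2}$, and write $\langle\cdot\rangle$ for the average over $t\in[-r,r]$. At an input $x$, the learner takes three steps.

1. Compute $\hat F(t)=\frac1D\sum_d\eta_dw_d^{it}$ and $\hat G(t)=\frac1D\sum_dw_d^{it}$.
2. Find $\hat\nu\in\mathcal N$ that minimizes, to within $D^{-1/2}$, the convex objective
$$J(\nu)=\big\langle|\hat F(t)G_\nu(it)-\hat G(t)F_\nu(it)|\big\rangle.$$
3. Predict $\hat h(x)=F_{\hat\nu}(1)$.

The objective is unchanged if all $w_d$ are multiplied by a common positive factor. To make the choice of $\hat\nu$ measurable, it suffices to search a countable subfamily whose transforms are dense.

## 4 Analysis

### 4.1 Gaussian setting

Our running example keeps the feature distribution of Gao et al., but allows any mixing $f$ and any binary labeling rule. Write $k=p_{\rm robust}$, $p=p_{\rm spu}$ and $\gamma=\tau/\sigma$, and take

$$a\sim N(0,\tau^2I_k),\quad b\sim N(0,\tau^2I_p),\quad x_{\rm d:robust}\sim N(a,\sigma^2I_k),\quad s\sim N(b,\sigma^2I_p).$$

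The two noise vectors are independent, and $x_{\rm obj}$ and $x_{\rm noise}$ are independent of all these variables. The label is $y=g(x_{\rm obj},a)\in\{0,1\}$ for a measurable $g$. The Bayes risk $R^*=\mathbb E[\eta^*(1-\eta^*)]$ does not depend on $p$.

### 4.2 Theory

**Overview.** We first show that pooled training fails in the Gaussian setting. We then bound $D^*$ from both sides for general populations, and finally treat populations with few habitats. Complete proofs are in Appendix A.

**Lower bound without augmentations.** A flexible model predicts from a single training domain unless $D$ is exponentially large.

**Theorem 1 (Excess OOD risk without augmentations).** *In the Gaussian setting,*

$$\sqrt{\mathbb E\,\mathcal E(h^{\rm unaug})}\ \ge\ R^*-\frac3{\gamma^2}\sqrt{\frac{\log D}{p}}-D^2e^{-p/16}.$$

For fixed $\gamma$ and $R^*>0$, excess risk below $(R^*)^2/4$ therefore requires $e^{\Omega(p)}$ domains.

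**Upper bound with an unknown split.** The cost of not knowing the augmentation is governed by

$$\Lambda=\frac{\log(2+\alpha\sqrt V)}{\alpha+V^{-1/2}}.$$

For $\alpha=0$ this equals $\sqrt V\log2$. For fixed $\alpha>0$ it is of order $\log(2+V)$.

**Theorem 2 (Excess OOD risk with an unknown split).** *At almost every input satisfying (1) and (2),*

$$\mathbb E|\hat h(x)-\eta^*(x)|\le2M^2D^{-1/(1440\Lambda)}.$$

*The same quantity bounds $\mathbb E\,\mathcal E(\hat h)$ on $\mathcal P(M,V,\alpha)$.*

*Proof sketch.* The means of $\hat F$ and $\hat G$ share one unknown factor, the characteristic function of $\log q_b$. Cross-multiplication makes this factor harmless wherever it is not small, which includes $[-r,r]$. The fit then forces a certain analytic function to be small on a short imaginary segment. Its value at $z=1$ is the prediction error. ∎

**Lower bound for every learner.** The order of the exponent cannot be improved.

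**Theorem 3 (No learner needs fewer domains).** *There are absolute constants $c_0,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $D\le(M/\varepsilon)^{c_0\Lambda}$, then every learner has expected excess risk above $\varepsilon$ on some population in $\mathcal P(M,V,\alpha)$. This holds even on a finite input space, with binary labels, when only $f$ is unknown.*

*Proof sketch.* We build two kinds of content that require different predictions but give almost the same law to $(\log w_d,\eta_d)$. A random mixing function ensures that these pairs carry all the information that the learner has about $x$. ∎

**Corollary 1 (The worth of a targeted augmentation).** *Uniformly over $M\ge4$, $V\ge1$, $\alpha\in[0,1]$ and $\varepsilon\le\varepsilon_0$,*

$$\log D^*(\varepsilon)=\Theta\big(\Lambda\log(M/\varepsilon)\big).$$

For fixed $\alpha>0$, this reads $D^*=(2+V)^{\Theta(\log(M/\varepsilon))}$. At each accuracy, a number of domains polynomial in $V$ suffices. The degree must grow with $M/\varepsilon$, so the linear scaling seen in linear regression does not hold in general.

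**Few habitats restore linear scaling.** Say that a population has *$K$ habitats at accuracy $\varepsilon$* if there are:

- disjoint sets $A_1,\dots,A_K$ of robust attributes, with total probability at least $1-\varepsilon$; and
- a set of contents, of probability at least $1-\varepsilon$, on which $\ell_a\le e^{\sqrt\varepsilon}\ell_{a'}$ whenever $a$ and $a'$ lie in the same $A_j$.

This holds at every accuracy if $a$ takes $K$ values. The learner is not told the habitats.

**Theorem 4 (Latent habitats).** *Let $\varepsilon\le1/4$. Suppose that the population has $K$ habitats at accuracy $\varepsilon$, and that (2) holds on average over $x\sim P$. A learner given $(K,V,\varepsilon)$ attains expected excess risk $O(\varepsilon)$ with*

$$D=O\big(VK^2\log(K+1)/\varepsilon^4\big).$$

*Conversely, if $D\le V/3$, every learner has expected excess risk at least $1/32$ on some population in $\mathcal P(4,V,1)$ in which $a$ takes two values.*

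*Proof sketch.* Averaging $\log w_d$ within a habitat keeps the robust term and shrinks the spurious one. The learner tries every grouping of a first batch of domains and selects one on held-out domains. ∎

**Corollary 2 (Gaussian setting).** *Fix $k$, $\gamma$ and $\varepsilon$. For every mixing $f$ and labeling rule $g$, the learner of Theorem 4 reaches expected excess risk $\varepsilon$ with $O(p)$ domains. The convex learner of Theorem 2 does so with a number of domains polynomial in $p$.*

## 5 Related work

**Data augmentations for OOD robustness.** The question, the feature decomposition and the infinite-data regime come from Gao et al. (2023). Other work selects or learns augmentations from data (Ratner et al., 2017; Ilse et al., 2021; Robey et al., 2021). Theorem 3 limits any such method that has no information about $f$.

**Numbers of domains.** Rosenfeld et al. (2021) and Chen et al. (2021) count the domains needed to find an invariant predictor. Our target $\eta^*$ also uses features that are not invariant. Dwork et al. (2025) bound domain complexity through a combinatorial dimension of a hypothesis class, whereas we compete with all predictors.

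The closest results under nonlinear mixing are the identifiability theorems of Kong et al. (2022) and Li et al. (2023). The latter also use a four-way feature decomposition. These results recover latent subspaces from linearly many domains, under smoothness, coordinatewise conditional independence and rank conditions. We need none of these conditions, and we bound the risk on unseen domains.

**Proof techniques.** Several of our tools come from other areas.

- The collapse of importance weights in high dimension is well known (Bengtsson et al., 2008). Theorem 1 proves an instance of it by the Gaussian integration by parts familiar from spin glasses.
- Cancelling a common factor by cross-multiplication is the cross-relation method of blind channel identification (Xu et al., 1995).
- Analyzing a minimum-distance fit by complex analysis, with a matching two-point bound, follows work on population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). In that work the noise law is known.
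- Enumerating groupings and then selecting one follows Ashtiani et al. (2018).

## 6 Conclusion

With independent domain attributes and infinite data per domain, not knowing the targeted augmentation raises the domain count $M/\varepsilon$ to the power $\Theta(\Lambda)$. Training domains can therefore substitute for the designer's knowledge, and in the Gaussian setting far fewer are needed than pooled training requires.

These results count domains only. Our learners use domain logits at inputs that may be unlikely in every training domain, and we do not bound the number of examples needed to estimate those logits. The constants are not optimized, and the search in Theorem 4 takes exponential time. Whether trained domain classifiers are accurate enough for these methods is an open empirical question.

## A Proofs

Throughout, $C$ denotes an absolute constant that may change from line to line.

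### A.1 Proof of Proposition 1

Fix $x$. Let $\bar\ell=\frac1D\sum_d\ell_{a_d}$ and $Z=\frac1D\sum_d\ell_{a_d}(\eta_d-\eta^*)$. Then

$$h^{\rm tgt}-\eta^*=Z+(h^{\rm tgt}-\eta^*)(1-\bar\ell),$$

including when $\bar\ell=0$. Both $Z$ and $1-\bar\ell$ have mean zero and variance at most $M/D$. Since $|h^{\rm tgt}-\eta^*|\le1$, the mean squared error is at most $4M/D$. ∎

### A.2 Proof of Theorem 1

Let $v^2=\sigma^2+\tau^2$. The test feature $s\sim N(0,v^2I_p)$ is independent of $c$ and of the training attributes. Normalize so that $\sum_dw_d=1$. Then $w_d\propto\exp(s^\top b_d/\sigma^2+u_d)$, where $u_d$ does not depend on $s$. Gaussian integration by parts in $s$ gives

$$\frac{v^2}{2\sigma^2}\,\mathbb E\sum_{d,d'}w_dw_{d'}\|b_d-b_{d'}\|^2=\mathbb E\sum_dw_d\,s^\top b_d\le\mathbb E\max_ds^\top b_d\le\tau v\sqrt{2p\log D}.$$

We have $\Pr(\chi_p^2<p/2)\le e^{-p/16}$. So, except with probability $D^2e^{-p/16}$, all pairs $d\ne d'$ satisfy $\|b_d-b_{d'}\|^2\ge\tau^2p$. Using $v\ge\tau$,

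$$\mathbb E\Big[1-\sum_dw_d^2\Big]\le3\gamma^{-2}\sqrt{\log D/p}+D^2e^{-p/16}.$$

Each $\eta_d$ is $0$ or $1$, so $h=h^{\rm unaug}$ satisfies

$$h(1-h)=\sum_{d\ne d'}w_dw_{d'}\eta_d(1-\eta_{d'})\le1-\sum_dw_d^2.$$

The map $t\mapsto t(1-t)$ is 1-Lipschitz on $[0,1]$. Hence $\mathbb E|h-\eta^*|\ge R^*-\mathbb E[h(1-h)]$, and Jensen's inequality finishes the proof. ∎

### A.3 Proof of Theorem 2

**Lemma 1 (Extrapolation from a short segment).** *Let $H$ be analytic on $-\alpha<\operatorname{Re}z<2$, and continuous with $|H|\le1$ on the closed strip. If $\delta=\langle|H(it)|\rangle$, then $|H(1)|\le\delta^{1/(720\Lambda)}$.*

*Proof.* We first pass from the segment to a small disc. For the strip $0<\operatorname{Re}z<2$, the Poisson kernel from $z=u+iv$ to the boundary point $it$ is

$$\frac{\sin(\pi u/2)}{4\,[\cosh(\pi(t-v)/2)-\cos(\pi u/2)]}.$$

Suppose that $|z-r/2|\le r/4$ and $|t|\le r$. Since $r\le1$, the numerator is at least $r/4$ and the bracket is at most $5r^2$. The kernel is therefore at least $1/(80r)$.

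The subharmonic function $\log|H|$ is nonpositive and is bounded above by its Poisson integral. By Jensen's inequality,

$$\log|H(z)|\le\tfrac1{40}\langle\log|H(it)|\rangle\le\tfrac1{40}\log\delta\qquad\text{for }|z-r/2|\le r/4.\tag{3}$$

Next we pass from this disc to $z=1$. Put $z_0=r/2$, $u_0=\alpha+r/2$ and $B=\pi/(2(2+\alpha))$. The map

$$\psi(z)=\frac{\sin B(z-z_0)}{\sin B(z-z_0+2u_0)}$$

sends the full strip conformally onto the unit disc, with $\psi(z_0)=0$.

The map $z\mapsto(z-z_0)/(z-z_0+2u_0)$ also sends the strip into the unit disc. By Schwarz's lemma, its modulus is at most $|\psi(z)|$. It follows that

$$|\psi(z)|\le\rho_0:=(5+8\alpha/r)^{-1}\quad\Longrightarrow\quad|z-z_0|\le\frac{2u_0\rho_0}{1-\rho_0}=\frac r4.$$

Moreover $\psi(1)>0$. Since $B(1+\alpha)\le\pi/3$,

$$1-\psi(1)=\frac{2\cos B(1+\alpha)\,\sin Bu_0}{\sin B(1+\alpha+u_0)}\ge\sin Bu_0\ge\frac{\alpha+r}6.$$

Apply Hadamard's three-circles theorem to $H\circ\psi^{-1}$, or the maximum principle if $\psi(1)\le\rho_0$. Together with (3), this gives $|H(1)|\le\delta^{\omega/40}$, where

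$$\omega=\min\Big\{1,\frac{\log(1/\psi(1))}{\log(1/\rho_0)}\Big\}\ge\frac{(\alpha+r)/6}{3\log(2+\alpha/r)}=\frac1{18\Lambda}.\qquad∎$$

*Proof of Theorem 2.* Fix $x$ and scale the weights so that $w_d=\ell_{a_d}q_{b_d}$. Let $\nu_*\in\mathcal N$ be the law of $(\ell_a,\eta_a)$, with transforms $F_*$ and $G_*$. Let $\varphi(t)=\mathbb E_bq_b^{it}$.

By (2), $|\varphi(t)|\ge1-Vt^2/2\ge1/2$ on $[-r,r]$. Independence of $a$ and $b$ gives

$$\mathbb E\hat F(t)=\varphi(t)F_*(it),\qquad\mathbb E\hat G(t)=\varphi(t)G_*(it).$$

Put $\xi=\langle|\hat F-\mathbb E\hat F|+|\hat G-\mathbb E\hat G|\rangle$. The summands of $\hat F$ and $\hat G$ have modulus at most one, so $\mathbb E\xi\le2/\sqrt D$.

For $\nu\in\mathcal N$, define $H_\nu=F_*G_\nu-G_*F_\nu$. Since $|F_\nu(it)|\le1$ and $|G_\nu(it)|\le1$,

$$\big|J(\nu)-\langle|\varphi(t)H_\nu(it)|\rangle\big|\le\xi.$$

As $H_{\nu_*}=0$, we have $J(\hat\nu)\le\xi+D^{-1/2}$. Therefore $\delta:=\langle|H_{\hat\nu}(it)|\rangle\le4\xi+2D^{-1/2}$, and $\mathbb E\delta\le10/\sqrt D$.

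For independent $(\ell,\eta)\sim\nu_*$ and $(\ell',\eta')\sim\nu$,

$$H_\nu(z)=\mathbb E[(\eta-\eta')(\ell\ell')^z].$$

By (1), convexity in $\operatorname{Re}z$ and dominated convergence, $H_\nu/M^2$ meets the hypotheses of Lemma 1. Also $G_*(1)=G_{\hat\nu}(1)=1$, so $H_{\hat\nu}(1)=\eta^*(x)-\hat h(x)$. Lemma 1, Jensen's inequality and $\Lambda\ge1/3$ now give

$$\mathbb E|\hat h(x)-\eta^*(x)|\le M^2(10/\sqrt D)^{1/(720\Lambda)}\le2M^2D^{-1/(1440\Lambda)}.$$

The squared error is at most the absolute error, which gives the risk bound. ∎

### A.4 Proof of Theorem 3

Let $\rho$ be the probability density proportional to $(\sin(ru)/u)^4$. Its Fourier transform is supported in $[-4r,4r]$, and its variance is $3V/4$. It will be the law of the spurious log-likelihood.

**Lemma 2 (A signal that the noise erases).** *There are absolute constants $T_0,c_1>0$ such that, for every $T\ge T_0$, some signed measure $\zeta$ on $(-\infty,T]$ satisfies:*

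1. $\int e^u\,d\zeta\ge1/4$;
2. $\int e^{vu}\,d|\zeta|\le2$ *for* $v\in\{-\alpha,0,1\}$;
3. $\|\zeta*\rho\|_1\le e^{-c_1\Lambda T}$.

*Proof.* Write $\delta_u$ for a point mass and $\|\mu\|_\alpha=\int e^{-\alpha u}d|\mu|$. Call $\int e^{zu}d\mu$ the transform of $\mu$. Let $\Gamma=(\delta_0-\delta_{-1})^{*2}$, whose transform is $m(z)=(1-e^{-z})^2$. We take

$$\zeta=e^{-T}(\Gamma*\delta_T-N),$$

where $N$ will be supported on $(-\infty,0]$ with $\|N\|_\alpha\le e^T/8$.

Any such $N$ gives properties 1 and 2. Indeed, $(1-1/e)^2-1/8\ge1/4$ and $(1+1/e)^2+1/8\le2$, while for $v\le0$ the integral is at most $4e^{-T}+1/8$.

If $r>2^{-12}$, then $\Lambda\le C$, and $N=0$ gives property 3. So assume $r\le2^{-12}$.

*Construction.* Put $\lambda=4\alpha+16r$ and $W=\delta_0-\lambda e^{\lambda u}1_{u<0}\,du$. The transform of $W$ is $\chi(z)=z/(z+\lambda)$. For $|\chi|<1$, expand

$$e^{zT}=\exp\Big(\frac{\lambda T\chi}{1-\chi}\Big)=\sum_{j\ge0}\beta_j\chi^j.\tag{4}$$

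The coefficients are nonnegative, and $\sum_j\beta_j(1+4\lambda)^{-j}=e^{T/4}$. Define

$$n=\lceil T/(16\lambda)\rceil,\qquad N=\sum_{j<n}\beta_j\,\Gamma*W^{*j}.$$

Then $\sum_{j<n}\beta_j\le(1+4\lambda)^{n-1}e^{T/4}\le e^{T/2}$.

*Size of $N$.* On the line $z=-\alpha+it$ we have $|z|\le|z+\lambda|$. Hence

$$|\chi^j-1|\le\frac{j\lambda}{|z|},\quad|(\chi^j)'|\le\frac{j\lambda}{|z|^2},\quad|m|\le C\min(1,|z|^2),\quad|m'|\le C\min(1,|z|).$$

So $m(\chi^j-1)$ and its derivative are both at most $Cj\lambda\min(1,1/|t|)$ in modulus.

Let $g_j$ be the density of $\Gamma*(W^{*j}-\delta_0)$. Plancherel's theorem gives

$$\int(1+u^2)\,g_j(u)^2e^{-2\alpha u}\,du\le C(j\lambda)^2.$$

By Cauchy–Schwarz, $\|\Gamma*W^{*j}\|_\alpha\le C(1+j\lambda)$. Since $j\lambda\le T/16$ for $j<n$,

$$\|N\|_\alpha\le C(1+T)e^{T/2}\le e^T/8$$

once $T_0$ is large enough.

*Smoothing.* Bernstein's inequality states that $\|g'\|_1\le4r\|g\|_1$ for every $g\in L^1$ whose Fourier transform is supported in $[-4r,4r]$ (Boas, 1954, §11.3). For such $g$,

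$$\|W*g\|_1\le\int_0^\infty\lambda e^{-\lambda u}\,\|g-g(\cdot+u)\|_1\,du\le\frac{4r}\lambda\|g\|_1.$$

Convolution preserves the Fourier support, so $\|W^{*j}*\rho\|_1\le(4r/\lambda)^j$. Using $r\le2^{-12}$ and $4+\alpha/r\le2/r$,

$$\vartheta:=\frac{4r}\lambda(1+4\lambda)=\frac1{4+\alpha/r}+16r\le(4+\alpha/r)^{-1/2}.$$

The series $\sum_j\beta_jW^{*j}*\rho$ therefore converges in $L^1$. By (4) on the imaginary axis, its sum is $\delta_T*\rho$. Consequently,

$$\|\zeta*\rho\|_1\le4e^{-T}\sum_{j\ge n}\beta_j(4r/\lambda)^j\le4e^{-3T/4}\vartheta^n\le e^{-\Lambda T/512},$$

where the last step uses $n\ge T/(256(\alpha+r))$. ∎

The next lemma shows that seeing whole distributions does not help the learner.

**Lemma 3 (Random mixing).** *Suppose that labels are binary and that $(c,s)$ is uniform on a finite set under $P$. Suppose also that this set splits into two equal halves, on which $\eta^*$ takes two values at distance $\Delta$. Define the signature*

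$$Z(c,s)=\big(\log\ell_{a_d}(c)+\log q_{b_d}(s\mid c),\ \eta_{a_d}(c)\big)_{d\le D}.$$

*Given the training attributes, let $\mathrm{TV}$ be the total variation distance between the laws of $Z$ on the two halves. Then every learner has expected excess risk at least $\Delta^2(1-\mathbb E\,\mathrm{TV})/4$ for some bijection $f$.*

*Proof.* Draw $f$ uniformly among bijections onto a fixed input set. Reveal the training attributes and the map $x\mapsto Z(f^{-1}(x))$. These determine the training distributions.

Given this information, $f^{-1}(x)$ is uniform among the latent points with the revealed signature. The test input is uniform. The Bayes excess risk is therefore the error of estimating $\eta^*$ from the signature of a uniform latent point.

Let $\pi_0$ and $\pi_1$ be the two laws of $Z$. The squared distances from any prediction to the two values sum to at least $\Delta^2/2$. So the error is at least

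$$\frac12\sum_Z\min(\pi_0(Z),\pi_1(Z))\,\frac{\Delta^2}2=\frac{\Delta^2}4(1-\mathrm{TV}).$$

Some fixed $f$ is at least as hard as the average. ∎

*Proof of Theorem 3.* Put $\kappa=12\sqrt\varepsilon$ and $T=\log(M/(4\kappa))$. If $\varepsilon_0$ is small, then $\kappa\le1/8$ and $T\ge\max\{T_0,\frac14\log(M/\varepsilon)\}$. Take $c_0=c_1/4$, so that $D\le e^{c_1\Lambda T}$.

*Two kinds of content.* Take $\zeta$ from Lemma 2 and define a random triple $(\ell,\eta^0,\eta^1)$ in two parts.

- With mass $\kappa|\zeta|(du)$, set $\ell=e^u$. Set $(\eta^0,\eta^1)=(1,0)$ on the positive part of $\zeta$, and $(0,1)$ on its negative part.
- Put the remaining mass at one point $(\ell_0,0,0)$, chosen so that $\mathbb E\ell=1$.

Property 2 gives $\ell_0\in[3/4,4/3]$. Therefore

$$\mathbb E\ell^2\le2\kappa e^T+\tfrac{16}9<M,\qquad\mathbb E\ell^{-\alpha}\le\tfrac14+\tfrac43<M,\qquad\Delta:=\mathbb E[\ell(\eta^0-\eta^1)]\ge3\sqrt\varepsilon.$$

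Let $S\sim\rho$ be independent of the triple. The laws of $(\log\ell+S,\eta^\theta)$ for $\theta=0$ and $\theta=1$ are at total variation distance $\kappa\|\zeta*\rho\|_1\le1/(8D)$.

*Discretization.* Round $\log\ell$ and $S$ down to a fine common lattice. The sum of the rounded variables equals the result of rounding $\log\ell$, adding $S$, and rounding again. The first rounding changes the distance arbitrarily little, because translation is continuous in $L^1$. The second cannot increase it.

Next clip both variables at a large level and approximate the probabilities by rationals. Rescale $\ell$ to have mean one, and shift $S$ so that $\mathbb Ee^S=1$. These steps change the moments of $\ell$, the variance of $S$, the gap $\Delta$ and the distance arbitrarily little.

We may therefore take $(\ell,\eta^0,\eta^1)$ and $S$ to be functions of uniform letters from finite alphabets $\mathcal U$ and $\mathcal V$. They satisfy (1) and $\operatorname{Var}S\le V$, with $\Delta^2>8\varepsilon$ and distance at most $1/(4D)$.

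*The population.* Let $L$ be a large multiple of $|\mathcal U||\mathcal V|$. Call a word of length $L$ *balanced* if all letters of its alphabet occur equally often. Take $c=(\theta,u)$, with $\theta\in\{0,1\}$ and $u\in\mathcal U^L$ balanced, and take $s\in\mathcal V^L$ balanced.

Let $a$ and $b$ be independent uniform positions in $\{1,\dots,L\}$. With densities relative to the uniform laws, set

$$p_a(c)=\ell(u_a),\qquad y=\eta^\theta(u_a),\qquad q_b(s\mid c)=e^{S(s_b)}.$$

These densities are normalized, because each letter of a uniform balanced word is uniform. For each fixed balanced word, the letter at a random position is also uniform. So (1) and (2) hold at every input, $(c,s)$ is uniform under $P$, and $\eta^*=\mathbb E[\ell\eta^\theta]$.

As $L\to\infty$, the $a_d$ are distinct and the $b_d$ are distinct with probability tending to one. Letters at distinct positions converge in total variation to independent uniform letters. Given $\theta$, the signature thus approaches $D$ independent copies of $(\log\ell+S,\eta^\theta)$.

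Hence $\mathbb E\,\mathrm{TV}\le1/2$ for large $L$, and Lemma 3 gives expected excess risk at least $\Delta^2/8>\varepsilon$. ∎

Corollary 1 follows, since by Theorem 2 any $D\ge(2M^2/\varepsilon)^{1440\Lambda}$ suffices.

### A.5 Proof of Theorem 4

**The learner.** Let $n=\lceil VK^2/\varepsilon^3\rceil$. Each $z\in\{0,\dots,K\}^n$ sorts the first $n$ domains into groups $I_j=\{d:z_d=j\}$, and group $0$ is discarded. For each nonempty group, let $\bar w_j$ be the geometric mean of its weights $w_d$. Define

$$h_z(x)=\frac{\sum_{j\ge1}\bar w_j\sum_{d\in I_j}\eta_d}{\sum_{j\ge1}\bar w_j|I_j|},$$

with value $0$ if the denominator vanishes.

Draw one example from each of $n'=\lceil n\log(K+1)/\varepsilon\rceil$ further domains. Return the $h_z$ with the least squared error on these examples.

For labels and predictors in $[0,1]$, selection among $Q$ predictors on $n'$ independent examples has expected excess risk at most twice that of the best predictor, plus $C(1+\log Q)/n'$ (Györfi et al., 2002, Theorem 7.1). Here the additive term is $O(\varepsilon)$. It remains to exhibit one good grouping.

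**A good grouping.** Let $\pi_j=\Pr(a\in A_j)$, and call $j$ *heavy* if $\pi_j\ge\varepsilon/K$. The heavy habitats have total probability at least $1-2\varepsilon$. Set $z_d=j$ if $a_d\in A_j$ and $j$ is heavy, and set $z_d=0$ otherwise.

Fix an input whose content lies in the good set. Write $S_d=\log q_{b_d}(s\mid c)$ and $V_x=\operatorname{Var}S_d$. For heavy $j$, consider

$$|I_j|-n\pi_j,\qquad\sum_{d\in I_j}(S_d-\mathbb ES_d),\qquad\sum_{d\in I_j}(\eta_d-\mathbb E[\eta_a\mid A_j]).$$

Because $a$ and $b$ are independent, all three have mean zero. Their variances sum to at most $n\pi_j(V_x+2)$.

By Chebyshev's inequality, all three have modulus at most $\sqrt\varepsilon\,n\pi_j$ for every heavy $j$, except with probability $K^2(V_x+2)/(n\varepsilon^2)$. This probability averages to at most $3\varepsilon$ over $x$.

Put $m_j=\mathbb E_a[\ell_a;A_j]$. Outside the exceptional event, the habitat condition gives

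$$\bar w_j|I_j|\ \propto\ m_je^{O(\sqrt\varepsilon)},\qquad\frac1{|I_j|}\sum_{d\in I_j}\eta_d=\frac{\mathbb E_a[\ell_a\eta_a;A_j]}{m_j}+O(\sqrt\varepsilon).$$

The constant of proportionality does not depend on $j$, and the second relation is needed only when $m_j>0$. Hence

$$|h_z(x)-\eta^*(x)|\le O(\sqrt\varepsilon)+\Big(1-\sum_{j\text{ heavy}}m_j\Big).$$

The bracket lies in $[0,1]$. Its mean is at most $2\varepsilon$, because $\mathbb E_xm_j=\pi_j$. Contents outside the good set contribute at most $\varepsilon$. So $\mathbb E\,\mathcal E(h_z)=O(\varepsilon)$.

**The converse.** Let $a$ be a fair bit and $y=a$. Let $c$ be a bit equal to $a$ with probability $3/4$. Then $\ell_a\in\{1/2,3/2\}$ and $\eta^*\in\{1/4,3/4\}$.

Build the spurious features as in A.4, starting from $S\sim N(0,V/2)$ and using a lattice whose step divides $\log3$. Before discretization, changing $c$ shifts each of $D$ independent Gaussian coordinates by $\pm\log3$.

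By Pinsker's inequality, the two signature laws are at distance at most $\sqrt{D\log^23/(2V)}$. This is below $0.45$ when $D\le V/3$. After discretization, and for large $L$, we therefore have $\mathbb E\,\mathrm{TV}\le1/2$. Lemma 3 with $\Delta=1/2$ gives the bound $1/32$. ∎

### A.6 Proof of Corollary 2

Write $u=x_{\rm d:robust}$ and $v^2=\sigma^2+\tau^2$. Direct computation gives

$$\ell_a=(1+\gamma^2)^{k/2}\exp\Big(\frac{\|u\|^2}{2v^2}-\frac{\|u-a\|^2}{2\sigma^2}\Big),\qquad V_x=\frac{p\gamma^4}2+\frac{\gamma^2\|s\|^2}{\sigma^2}.$$

In particular, $\mathbb EV_x=p(\gamma^2+3\gamma^4/2)$.

Restrict $u/\sigma$ and $a/\sigma$ to balls of probability at least $1-\varepsilon$. There $\log\ell_a$ is Lipschitz in $a/\sigma$, so a fine partition yields $K$ habitats, with $K$ depending only on $k,\gamma,\varepsilon$. Theorem 4 then gives excess risk $O(\varepsilon)$ with $O(p)$ domains.

For Theorem 2, take $\alpha=1/(4(1+\gamma^2))$. Then

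$$\mathbb E_a\ell_a^2\le\sup_a\ell_a=(1+\gamma^2)^{k/2}e^{\|u\|^2/(2v^2)},$$

$$\mathbb E_a\ell_a^{-\alpha}\le\mathbb E_ae^{(\|u\|^2+\|a\|^2)/(4v^2)}\le2^{k/2}e^{\|u\|^2/(4v^2)}.$$

By chi-squared tail bounds, (1) and (2) hold outside a set of inputs of probability $\varepsilon$, with

$$\log M=O_\gamma(k+\log(1/\varepsilon)),\qquad V=O_\gamma(p+\log(1/\varepsilon)).$$

The pointwise bound of Theorem 2 gives excess risk $2\varepsilon$ with $(2+V)^{O_\gamma(k+\log(1/\varepsilon))}$ domains. Rescaling $\varepsilon$ by a constant completes both claims. ∎
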